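# Complexity Analysis for Deep Sparse Coding with Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep sparse coding problem of Li, Feng and Zhou asks for a chain of $J$ sparse codes, each reproducing the previous one up to a tolerance. Their coherence condition $(2\lambda_j-1)\mu(D_j)\le\rho<1$ makes solutions stable. We ask whether it also makes them computable. At each fixed depth we determine, up to constant factors, how much the tolerance must be enlarged before a solution can be found efficiently. Enlargement by a factor of order $(1-\rho)^{-J/2}$, which is the known stability constant, suffices in polynomial time. Enlargement by a small multiple of $J$ is NP-hard. Between these thresholds the problem can be solved in quasi-polynomial time, and quasi-polynomial time is necessary under the randomized exponential time hypothesis. Under the nonuniform hypothesis, the same lower bound holds for the size of neural networks whose weights depend arbitrarily on the dictionaries and are at most exponentially large.

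## 1 Introduction

Sparse coding is one of the main tools for explaining how convolutional neural networks (CNNs) extract features. In its classical form, one is given a dictionary $D$ and an observation $y$, and seeks $x$ with
$$\|y-Dx\|_2\le\varepsilon,\qquad \|x\|_0\le\lambda .$$
This problem is NP-hard in general [5]. The usual remedy is to bound the mutual coherence $\mu(D)$, the largest modulus of an inner product between two distinct normalized columns. If $(2\lambda-1)\mu(D)\le\rho<1$, then $\ell_1$ minimization locates $x$ within $O(\varepsilon)$ [7]. Çivril [6] proved hardness of approximation for coherence $\lambda^{-1+\eta}$ under the unique games conjecture, which is outside this range.

Papyan, Romano and Elad [2] stacked convolutional sparse models and related the result to CNNs. Sulam et al. [3] observed that layerwise pursuits need not return a signal of the model. They proposed projection methods, with guarantees in terms of the coherence of products of the dictionaries. Aberdam, Sulam and Elad [4] studied joint pursuit for dense dictionaries. Li, Feng and Zhou [1] considered the following general formulation, which we state with a common tolerance in all layers. Here $\Sigma_s$ is the set of vectors with at most $s$ nonzero entries, and $\|\cdot\|$ is the Euclidean norm.

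**Definition 1 (Deep sparse coding problem).** A *model* of depth $J$ consists of dictionaries $D_j\in\mathbb R^{d_{j-1}\times d_j}$ with unit columns and integer budgets $1\le\lambda_j\le d_j$. It is *$\rho$-incoherent* if $(2\lambda_j-1)\mu(D_j)\le\rho$ for all $j$. An *$\varepsilon$-solution* for $y=x_0$ is a sequence $(x_j)_{j=1}^J$ with
$$x_j\in\Sigma_{\lambda_j},\qquad \|x_{j-1}-D_jx_j\|\le\varepsilon\qquad(1\le j\le J).$$

Throughout, $\rho\in(0,1)$ is a fixed rational number, $d=\max_j d_j$, and
$$\kappa_J=(1-\rho)^{-J/2}.$$
Incoherence is Assumption 1 of [1] with an explicit margin. Under it, exact solutions are unique, and every $\varepsilon$-solution lies within $\varepsilon\sum_{j\le J}\kappa_j=O(\kappa_J\varepsilon)$ of the exact solution when there is one [1, Theorem 3].

The CNNs constructed in [1] approximate solutions up to an error proportional to $\varepsilon$. Their outputs are not claimed to satisfy the constraints. This leaves the question of whether the noisy problem can actually be solved under the coherence condition.

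**Definition 2 (Slack).** An algorithm has *slack* $\Lambda$ if, given a rational $\rho$-incoherent model and rational $y$ and $\varepsilon>0$, it returns a $\Lambda\varepsilon$-solution whenever an $\varepsilon$-solution exists. We write $\ell$ for the length of its input.

Exhaustive search over supports achieves slack arbitrarily close to $1$, so stability estimates place no lower bound on $\Lambda$. Nevertheless, the stability constant turns out to be the threshold for polynomial time. For every large fixed $J$ we obtain the following classification, where $c,C>0$ depend only on $\rho$.

| Slack | Complexity |
|---|---|
| $\Lambda\ge C\kappa_J$ | polynomial time |
| $50J\le\Lambda\le c\kappa_J$ | time $\ell^{(\log\ell)^{1\pm o(1)}}$ |
| $1\le\Lambda\le cJ$ | NP-hard |

The lower bound in the middle row assumes the randomized exponential time hypothesis (ETH). We know of no earlier hardness of approximation result for this problem under the coherence condition.

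**Contributions:**

- **Algorithms.** We attain the stability constant in polynomial time, and slack linear in the depth in quasi-polynomial time (Theorem 4).
- **Matching lower bounds.** Both slacks are optimal up to factors independent of the depth (Theorems 5 and 6). In particular, the base of the exponential $\kappa_J$ is exact.
- **Neural networks.** The hard dictionaries of Theorem 6 depend only on the problem size. The bound therefore applies to networks designed for a fixed model, which is the setting of [1] (Corollary 8).

## 2 Approximate solutions of the deep sparse coding problem

If $D$ has unit columns and $(2\lambda-1)\mu(D)\le\rho$, Gershgorin's theorem gives
$$(1-\rho)\|h\|^2\le\|Dh\|^2\le2\|h\|^2\qquad(h\in\Sigma_{2\lambda}).\tag{1}$$
Consequently every $\tau$-solution satisfies
$$\|x_j\|\le\kappa_J(\|y\|+J\tau).\tag{2}$$
We use the fact that rational linear programs and convex quadratic programs can be solved exactly in polynomial time [12].

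### 2.1 Covering the feasible set of one layer

In this subsection $D$ is such a dictionary, with $d$ columns and coherence $\mu$. All data are rational, $0<\delta\le1$, $r>0$, and the set
$$X=\{x\in\Sigma_\lambda:\|Dx-b\|\le r\}$$
is nonempty. We begin with a standard $\ell_1$ estimate.

**Lemma 1.** *A linear program finds $\hat x$ with $\|\hat x-x\|_1\le A\sqrt\lambda\,r$ for all $x\in X$, where $A=8/(1-\rho)$.*

*Proof.* Choose an integer $s\in[\sqrt{2\lambda},2\sqrt\lambda]$. Let $\hat x$ minimize $\|z\|_1$ subject to the condition that the $\lambda$ largest moduli in $D^\top(Dz-b)$ sum to at most $sr$. By (1), every $x\in X$ is feasible.

Put $h=\hat x-x$ and $S=\operatorname{supp}x$. Minimality gives $\|h\|_1\le2\|h_S\|_1$. All entries of $D^\top D-(1+\mu)I$ have modulus at most $\mu$, so
$$(1+\mu)\|h_S\|_1\le2sr+\lambda\mu\|h\|_1\le 2sr+2\lambda\mu\|h_S\|_1 .$$
Hence $\|h\|_1\le4sr/(1-\rho)$. ∎

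A constant lost in each layer would change the base of the exponential, so we need a sharper estimate. The next lemma computes a relaxed Chebyshev center in the spirit of [9], using pairwise marginals as in [10].

**Lemma 2.** *In time polynomial in the input length and $1/\delta$, one can find $m$ with $\|x-m\|\le(1+2\delta)r/\sqrt{1-\rho}$ for all $x\in X$.*

*Proof.* Let $\Gamma_i$ be the set of multiples of $\delta r/d$ within $(Ad+1)r$ of $\hat x_i$. Rounding $x\in X$ gives $\bar x\in\Sigma_\lambda\cap\prod_i\Gamma_i$ with $\|\bar x-x\|_1\le\delta r$. In particular, $\|D\bar x-b\|\le(1+\delta)r$.

Consider families $p$ of probability distributions $p_i$ on $\Gamma_i$ and $p_{ik}$ on $\Gamma_i\times\Gamma_k$. We require that $p_{ik}$ have marginals $p_i,p_k$, that $p_{ki}$ be its transpose, and that $p_{ii}$ be diagonal. Such a family defines an expectation $\tilde{\mathbb E}$ on quadratic polynomials in $z$. Impose the linear constraints
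$$\sum_k p_{ik}(z_i=a,\ z_k\ne0)\le\lambda p_i(a)\quad(a\in\Gamma_i),\qquad \tilde{\mathbb E}\|Dz-b\|^2\le(1+\delta)^2r^2 .$$
The point mass at each $\bar x$ is feasible. Maximize the concave quadratic function $V=\sum_i\operatorname{Var}_{p_i}(z_i)$, and put $m=\tilde{\mathbb E}z$ at the maximizer.

Mixing in the point mass at $\bar x$ with weight $s$ gives the objective value $(1-s)V+s(1-s)\|\bar x-m\|^2$. Letting $s\to0$ shows that $\|\bar x-m\|^2\le V$.

It remains to bound $V$. Let $C_{ik}$ be the covariance under $p_{ik}$, and let $(h_i,h_k)$ be the difference of two independent samples from $p_{ik}$. Then
$$2|C_{ik}|=|\mathbb E h_ih_k|\le\tfrac12\,\mathbb E\big[h_i^2\mathbf 1_{h_k\ne0}+h_k^2\mathbf 1_{h_i\ne0}\big].$$
If $h_k\ne0$, one of the two samples has $z_k\ne0$. The first constraint therefore gives
$$\sum_k\mathbb E[h_i^2\mathbf 1_{h_k\ne0}]\le2\lambda\,\mathbb Eh_i^2=4\lambda C_{ii}.$$
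Thus $\sum_{i,k}|C_{ik}|\le2\lambda V$, and
$$(1-\rho)V\le(1+\mu)V-\mu\sum_{i,k}|C_{ik}|\le\langle D^\top D,C\rangle=\tilde{\mathbb E}\|Dz-b\|^2-\|Dm-b\|^2 .$$
The right side is at most $(1+\delta)^2r^2$. Adding the rounding error finishes the proof. ∎

With a list of centers, the factor $(1-\rho)^{-1/2}$ disappears. The proof uses Maurey's sampling argument, as in [11].

**Lemma 3.** *One can compute a list of $(2d)^{O(A^4\delta^{-2}\log 2d)}$ points, in polynomial time per point, such that every $x\in X$ is within $(1+\delta)r$ of one of them.*

*Proof.* Choose a rational $R\in[A\sqrt\lambda r,2A\sqrt\lambda r]$. Put $\nu=\delta r^2/(2R)$ and $E=D^\top D-I$. The entries of $E$ have modulus at most $1/\lambda$.

For $x\in X$, the vector $x-\hat x$ is the mean of a distribution on $\{0,\pm Re_1,\dots,\pm Re_d\}$. By Hoeffding's inequality and a union bound, some average $g$ of $\lceil128A^4\delta^{-2}\ln4d\rceil$ of these vectors satisfies $\|E(x-\hat x-g)\|_\infty\le\nu$.

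For every such average $g$, let $m_g$ minimize $\|Dz-b\|^2$ over the polytope
$$P_g=\{z:\|z-\hat x\|_1\le R,\ \|E(z-\hat x-g)\|_\infty\le\nu\},$$
provided it is nonempty. Suppose $x\in P_g$ and put $h=m_g-x$. Since $Dm_g$ is the projection of $b$ onto a convex set containing $Dx$, we have $\|Dh\|\le r$. Therefore
$$\|h\|^2=\|Dh\|^2-h^\top Eh\le r^2+2R\cdot2\nu=(1+2\delta)r^2 .\qquad∎$$

### 2.2 Layer-by-layer algorithms

**Theorem 4 (Upper bounds).** *For $\rho$-incoherent models of depth $J$:*

1. *slack $134\sum_{j\le J}\kappa_j=O(\kappa_J)$ is achievable in polynomial time;*
2. *slack $50J$ is achievable in time $(2d)^{O(J^3\log2d)}\operatorname{poly}(\ell)$.*

*Proof.* Let $(x_j)$ be an $\varepsilon$-solution and take $\delta=1/J$. Put $\beta=(1+2\delta)/\sqrt{1-\rho}$ in case 1 and $\beta=1+\delta$ in case 2. Let $r_0=0$, and let $r_j$ be the least multiple of $\varepsilon$ that is at least $\beta(r_{j-1}+\varepsilon)+\varepsilon$. Then $r_J\le3\varepsilon\sum_{j\le J}\beta^j$.

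Start with $m_0=y$. If $\|m_{j-1}-x_{j-1}\|\le r_{j-1}$, then $\|D_jx_j-m_{j-1}\|\le r_{j-1}+\varepsilon$. Apply Lemma 2 in case 1, or branch over the list of Lemma 3 in case 2, and round the result to multiples of $\varepsilon/d$. On at least one branch this gives $\|m_j-x_j\|\le r_j$ for all $j$. Discard a branch if one of its programs is infeasible or if $\|m_j\|$ exceeds the bound (2) by more than $r_j$. All bit lengths then remain polynomial.

Let $\tilde x_j$ retain the $\lambda_j$ largest entries of $m_j$. On the correct branch, $\|\tilde x_j-x_j\|\le2r_j$. By (1), each residual is at most
$$\varepsilon+2r_{j-1}+2\sqrt2\,r_j\le6r_J .$$
Return the branch whose largest residual is smallest. The stated constants follow from $18e^2<134$ and $18e<50$. ∎

## 3 Limits of deep sparse feature extraction

We now show that neither part of Theorem 4 can be improved by more than a constant factor in the slack. The constructions are deferred to the Appendix.

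### 3.1 NP-hardness below linear slack

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $\rho\in(0,1)$ and every fixed $J\ge5$, achieving slack $cJ$ is NP-hard.*

This is a gap version of the hardness of cosparse projection [8], combined with the accumulation of tolerance over the layers. Before rounding to rational entries, all dictionaries in the proof have orthonormal columns.

### 3.2 Quasi-polynomial hardness below the stability constant

A *formula of size $N$* is a 3-CNF formula with at most $N$ variables and $N$ clauses. *Randomized ETH* asserts that satisfiability of such formulas cannot be decided in randomized time $2^{o(N)}$ (see [13]). *Nonuniform ETH* asserts the same for Boolean circuits of size $2^{o(N)}$. The following theorem is unconditional.

**Theorem 6 (Hard models).** *There is $c=c(\rho)>0$ with the following property. Fix $J\ge5$. For every large $N$ there are a rational $\rho$-incoherent model $\mathcal M_N$ of depth $J$, a number $\varepsilon>0$, and a map $\varphi\mapsto y_\varphi$ on formulas of size $N$, such that:*

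1. *if $\varphi$ is satisfiable, then $y_\varphi$ has an $\varepsilon$-solution;*
2. *otherwise, $y_\varphi$ has no $c\kappa_J\varepsilon$-solution.*

*A randomized algorithm constructs $\mathcal M_N$ with success probability $1-o(1)$, and a deterministic one computes $y_\varphi$. Both run in time $2^{\sqrt N\operatorname{polylog}N}$.*

**Corollary 7.** *Assume randomized ETH, and fix $J\ge5$ and $\eta\in(0,1)$. No algorithm with slack $c\kappa_J$ runs in time $\ell^{O((\log\ell)^{1-\eta})}$.*

*Proof.* Run such an algorithm on $(\mathcal M_N,y_\varphi,\varepsilon)$ for its allotted time, and check its output. This decides satisfiability. Since $\log\ell\le\sqrt N\operatorname{polylog}N$, the total time is $2^{o(N)}$. ∎

Under this hypothesis, slack between $50J$ and $c\kappa_J$ is thus neither achievable in polynomial time nor NP-hard.

The proof of Theorem 6 encodes assignments as Lagrangian subspaces of $\mathbb F_q^{2n}$. Their indicator vectors are sparse, and they carry about $n^2$ bits in dimension $2^{O(n)}$. A single incoherent dictionary contracts all of them by almost $\sqrt{1-\rho}$ and keeps them sparse. After $J-3$ such layers they all fit within the tolerance. Three further layers check the encoded assignment.

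Leone, Eisert and Oliviero [14] exploited the same quadratic count to prove quasi-polynomial lower bounds for optimization over stabilizer states, at inverse polynomial precision. Lower bounds of this shape are also known for the $2\to4$ norm [15]. Here the gap must be constant and must be enforced by sparsity constraints alone.

### 3.3 General network configurations

A *network of size $S$* is a feedforward network with at most $S$ nodes and edges, whose real weights and biases have modulus at most $2^S$. Its activation is a fixed Lipschitz function computable to any precision in polynomial time. This covers CNNs with ReLU, ELU, Swish or Mish activations.

**Corollary 8.** *Assume nonuniform ETH. Fix $J\ge5$ and $\eta\in(0,1)$, and put $\tau=c\kappa_J\varepsilon/11$. Networks of size $d^{O((\log d)^{1-\eta})}$ cannot perform the following task for all large $N$: given any $y$ that has an $\varepsilon$-solution in $\mathcal M_N$, output $(\tilde x_j)$ with $\max_j\|\tilde x_j-x_j\|\le\tau$ for some $\tau$-solution $(x_j)$.*

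*Proof.* Such a network amplifies rounding errors by at most $2^{\operatorname{poly}(S)}(1+\|y\|)$. A Boolean circuit of size polynomial in $S$ and $\ell$ can therefore evaluate it at $y_\varphi$ with error at most $\tau$.

Retain the $\lambda_j$ largest entries in each layer. If $\varphi$ is satisfiable, the result is within $4\tau$ of a $\tau$-solution, so by (1) it is an $11\tau$-solution. If $\varphi$ is unsatisfiable, no such solution exists. Checking the residuals gives circuits of size $2^{o(N)}$ for satisfiability. ∎

**Remark 9.** These lower bounds assume incoherence of each layer separately. They say nothing about models that also satisfy a coherence condition on $D_1\cdots D_J$, as in [3] and [1, Theorem 5].

## 4 Conclusion

Under the coherence condition, noisy deep sparse coding has two computational thresholds. One is linear in the depth and the other is the stability constant $\kappa_J$. Between them lies a quasi-polynomial regime. We have not shown that the factor $J^3$ in the exponent of Theorem 4 is optimal. Our hard dictionaries are also not convolutional, and the corresponding question for the model of [2] remains open.

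# Appendix

Appendix A proves Theorem 5, and Appendix B proves Theorem 6. We write $\sigma_s(x)$ for the Euclidean distance from $x$ to $\Sigma_s$. An *isometry* is a matrix with orthonormal columns.

**Rounding.** Both constructions have real entries, given by explicit formulas with square roots. They satisfy $(2\lambda_j-1)\mu(D_j)\le\rho-\rho/(2d)$ and $\|y\|\le\operatorname{poly}(d)$. Using stereographic projection, replace each column by a rational unit vector within distance $\delta$. Round $y$ within $\delta$ as well. Coherences change by at most $2\delta$, and residuals change by at most $\delta(1+\sqrt d\,\|x_j\|)$. By (2), a choice $\delta=1/\operatorname{poly}(d)$ preserves $\rho$-incoherence and changes the tolerances below by at most a factor of two. We may therefore work with real entries.

## A Sparsity tests by orthogonal layers

**Lemma 10.** *Let $W_1,W_2$ be isometries with a common domain, let $W_0=I$, and let $s_1,s_2$ be budgets. Denote by $\bar W_i$ the map $W_i$ followed by inclusion into the direct sum of the three target spaces. There is a model of depth three, whose dictionaries are isometries, such that:*

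1. *if $W_iz\in\Sigma_{s_i}$ for $i=1,2$, then $\bar W_0z$ has a $0$-solution;*
2. *if $x$ has a $\tau$-solution, then some $z$ satisfies $\|x-\bar W_0z\|\le3\tau$ and $\sigma_{s_i}(W_iz)\le3\tau$ for $i=1,2$.*

*Proof.* The matrix
$$O_i=I-(\bar W_i-\bar W_{i-1})(\bar W_i-\bar W_{i-1})^\top$$
is an orthogonal reflection with $O_i\bar W_i=\bar W_{i-1}$. Use the dictionaries $O_1,O_2,\bar W_2$, with budgets $s_1$, $s_2$ and the full dimension. For part 1, take the codes $\bar W_1z,\bar W_2z,z$. For part 2, let $z$ be the deepest code and add up the residuals. ∎

*Proof of Theorem 5.* There is $\alpha>0$ for which the following is NP-hard [16]: given a graph with $m$ edges and an integer $k$, distinguish maximum cut at least $k$ from maximum cut at most $k-\alpha m$. We may assume there are no isolated vertices.

Let $z=(t,a)$, where $t\in\mathbb R$ and $a$ has one coordinate per vertex. Rescale the coordinates so that
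$$\|z\|^2=(J^2+2)t^2+\frac1m\sum_v\deg(v)a_v^2 .$$
The following maps are then isometries. The first ranges over the $2m$ vertex–edge incidences, and the second over the edges.
$$W_1z=\Big(Jt,\ \tfrac1{\sqrt{2m}}(a_v+t,\ a_v-t)_{v\in e}\Big),$$
$$W_2z=\Big(\sqrt{J^2+2}\,t,\ \tfrac1{3\sqrt m}(2a_v+2a_{v'},\ a_v-2a_{v'},\ 2a_v-a_{v'})_{vv'}\Big).$$
Put $s_1=1+2m$ and $s_2=1+3m-k$. Place $J-3$ identity layers with full budgets before the model of Lemma 10, and let $y=\bar W_0(1,0)$.

*Completeness.* If $a$ is the sign vector of a cut of size at least $k$, then $z=(1,a)$ meets both budgets. Also $\|y-\bar W_0z\|=\sqrt2$. Moving from $y$ to $\bar W_0z$ in equal steps through the identity layers gives a $\sqrt2/(J-3)$-solution.

*Soundness.* Put $\gamma=\sqrt\alpha/26$, and suppose a $\gamma/6$-solution exists. The vector $z$ of Lemma 10 has $\|y-\bar W_0z\|\le J\gamma/6$, so $t\ge1/2$. After dividing by $t$, we have $t=1$ and $\sigma_{s_i}(W_iz)\le\gamma$. Both best sparse approximations retain the first coordinate.

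In $W_1z$, discarding both coordinates of an incidence costs at least $1/m$ in squared error. At most $\gamma^2m$ incidences therefore lose both coordinates, and by the budget at most $\gamma^2m$ keep both. At most $200\gamma^2m$ of the others have $a_v$ farther than $0.1$ from $\{\pm1\}$. So all but $202\gamma^2m$ edges have both endpoint values within $0.1$ of $\{\pm1\}$.

Such an edge contributes at least two entries of square greater than $1/(19m)$ to $W_2z$, and three if the signs of $a$ do not cut it. At most $19\gamma^2m$ of these entries are discarded. The signs of $a$ therefore cut at least $k-625\gamma^2m>k-\alpha m$ edges.

The ratio of the two tolerances is $\Omega(J)$, which proves the theorem. ∎

## B Construction of the hard models

Let $q\ge4$ be a power of two. Put $V=\mathbb F_q^n\times\mathbb F_q^n$ and $K=q^n$, and define
$$\omega\big((s,t),(s',t')\big)=s\cdot t'+s'\cdot t .$$
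A *Lagrangian* is an $n$-dimensional subspace $Y\subset V$ on which $\omega$ vanishes. Its normalized indicator is $\phi_Y=\mathbf 1_Y/\sqrt K\in\mathbb R^V$.

A *test* is a pair $(G,h)$, where $G\subset V$ is a subspace of dimension at most $n$ and $0\le h\le n$ is an integer. A Lagrangian $Y$ *passes* it if $\dim(Y\cap G)\ge h$.

### B.1 From formulas to Lagrangians

We use the quasi-linear assignment tester of Dinur [17], which builds on [18]. In polynomial time, it converts a Boolean circuit of size $S$ into $S\operatorname{polylog}S$ Boolean constraints of bounded arity, on the inputs and on auxiliary variables. Every accepted input extends to a satisfying assignment. If an input is at relative distance $\delta$ from all accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the constraints.

The following consequence is a universal factor graph in the sense of [19].

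**Lemma 11.** *There are constants $w\ge2$, $\Delta$ and $\alpha_0>0$ with the following property. For each $N$ there is a list $\mathcal C$ of clauses with $w$ literals each, on $n_0\in[N,N\operatorname{polylog}N]$ variables, where each variable occurs in between $1$ and $\Delta$ clauses. Each formula $\varphi$ of size $N$ determines a sublist $\mathcal C_\varphi$. If $\varphi$ is satisfiable, so is $\mathcal C_\varphi$. Otherwise every assignment falsifies at least $\alpha_0|\mathcal C|$ clauses of $\mathcal C_\varphi$. Both lists are computable in polynomial time.*

*Proof.* Let Enc be a code of constant rate and relative distance with linear-size encoding circuits [20]. Consider the circuit that accepts $(e,\psi,a)$ when $e=\operatorname{Enc}(\psi)$ and $a$ satisfies the formula $\psi$. Using a sorting network, it has size $N\operatorname{polylog}N$.

Apply the tester and substitute $e=\operatorname{Enc}(\varphi)$. If $\varphi$ is satisfiable, so are the remaining constraints. Otherwise every input with this $e$ is at constant relative distance from all accepted inputs, so every assignment violates a constant fraction.

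The sets of variables read by the constraints do not depend on $\varphi$. Add a dummy variable to each, so that none is empty. The expander replacement of [21] bounds the number of occurrences, keeps a constant gap, and depends only on these sets.

For each constraint, put into $\mathcal C$ one clause forbidding each pattern of its variables. Put into $\mathcal C_\varphi$ the clauses whose patterns the constraint rejects. Finally, repeat literals to reach length $w$, and take disjoint copies if $n_0<N$. ∎

**Lemma 12.** *There is $\alpha\in(0,1)$, independent of $q$, with the following property. For large $N$ there are $n\le\sqrt N\operatorname{polylog}N$, a list $\mathcal T$ of at most $2^{n/2}$ tests, and sublists $\mathcal T_\varphi$, such that:*

1. *if $\varphi$ is satisfiable, some Lagrangian passes every test in $\mathcal T_\varphi$;*
2. *otherwise every Lagrangian fails at least $\alpha|\mathcal T|$ tests in $\mathcal T_\varphi$.*

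*For fixed $q$, the construction takes time $2^{O(n)}$. It is randomized, and with probability $1-o(1)$ it is correct for all $\varphi$ simultaneously.*

*Proof.* Split the variables of Lemma 11 into $k=\lceil\sqrt{n_0}\rceil$ groups of size at most $k$. Introduce $r=wk$ *blocks* $i=(g,c)\in[k]\times\mathbb Z_w$. Each block carries a copy $F_i$ of $\mathbb F_q^{k+1}$, with coordinates $0,\dots,k$. Call a vector of $F=\bigoplus_iF_i$ *local* if it is supported on at most $w$ blocks.

Fix a small constant $\delta>0$ and put $n=\lceil8r/\delta\rceil$. Choose a uniformly random linear map $\iota:F\to\mathbb F_q^n\times0$. We need a variant of the subspace design property of [22]:

> **(D)** No nonzero local vector lies in $\ker\iota$, and every independent family of at most $2r$ local vectors loses fewer than $\delta r$ dimensions under $\iota$.

For large $N$ there are at most $r^wq^{w(k+1)}\le q^{2r}$ local vectors, and hence at most $q^{4r^2}$ families. The images of an independent family are independent and uniform. They lose at least $\delta r$ dimensions with probability at most $2^{2r}q^{(2r-n)\delta r}\le2^{2r}q^{-6r^2}$. Thus (D) fails with probability at most $q^{2r-n}+2^{2r}q^{-2r^2}=o(1)$.

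For $\xi\in\mathbb F_2^{k+1}$, put $F_i(\xi)=\{v\in F_i:\xi\cdot v=0\}$. We use four families of tests.

- **(T1)** The single test $(0\times\mathbb F_q^n,\ n-r)$.
- **(T2)** The test $(\iota F_i,1)$ for every block $i$.
- **(T3)** The test $\big(\iota(F_{(g,c)}(\xi)\oplus F_{(g,c+1)}(\xi+e_0)),1\big)$ for every block $(g,c)$ and every $\xi$.
- **(T4)** The test $\big(\iota\bigoplus_cF_{(g_c,c)}(\xi_c),1\big)$ for every clause of $\mathcal C$. Here the $c$-th literal concerns variable number $p$ of group $g_c$. We take $\xi_c=e_p+e_0$ if the literal is positive, and $\xi_c=e_p$ otherwise.

Repeat the families so that each forms a quarter of $\mathcal T$. Then $|\mathcal T|\le2^k\operatorname{poly}(k)\le2^{n/2}$. The sublist $\mathcal T_\varphi$ omits only the tests of clauses outside $\mathcal C_\varphi$.

*Completeness.* Let $a_g\in\mathbb F_2^{k+1}$ consist of a $1$ followed by the values of a satisfying assignment on group $g$. Place a copy of $a_g$ in each $F_{(g,c)}$, and let $Y_0\times0$ be the span of the images of these $r$ vectors. Then $Y_0\times Y_0^\perp$ is a Lagrangian that passes (T1). The subspace of every other test in $\mathcal T_\varphi$ contains one of these images, which is nonzero by (D).

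*Soundness.* Suppose $Y$ fails fewer than $\delta|\mathcal T|/4$ tests of $\mathcal T_\varphi$. Then it passes (T1). Since $\omega$ vanishes on $Y$, it follows that $\dim(Y\cap(\mathbb F_q^n\times0))\le r$.

Put $Z=\iota^{-1}(Y)$. By (T2), there is a set $I_0$ of more than $(1-\delta)r$ blocks with vectors $0\ne v_i\in Z\cap F_i$. Call $I\subset I_0$ *bad* if $|I|\le w$ and
$$Z\cap\bigoplus_{i\in I}F_i\ne\operatorname{span}\{v_i:i\in I\}.$$
Take a maximal family of disjoint bad sets. Each adds one local vector of $Z$ to the $v_i$, and the resulting family is independent and has size at most $2r$. By (D), its size is less than $(1+\delta)r$. Hence there are fewer than $2\delta r$ of these bad sets. Removing them from $I_0$ leaves a set $I_1$ that has no bad subset and misses at most $(2w+1)\delta r$ blocks.

Call a group *good* if all its blocks lie in $I_1$ and, at each of them, fewer than a quarter of the tests (T3) fail. At most $(2w+5)\delta r$ groups are not good.

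For a good group $g$, let $N_c=\{\xi:\xi\cdot v_{(g,c)}=0\}$. This is a proper subspace of $\mathbb F_2^{k+1}$. The test (T3) at $(g,c)$ passes exactly when $\xi\in N_c\cup(e_0+N_{c+1})$. This union can have density above $3/4$ only if its two parts are complementary hyperplanes. Therefore all the $N_c$ equal $a_g^\perp$ for a single $a_g\in\mathbb F_2^{k+1}$ whose zeroth coordinate is $1$.

Use the $a_g$ to assign the variables of the good groups, and assign the rest arbitrarily. A clause involving only good groups is satisfied whenever its test passes. So the number of falsified clauses of $\mathcal C_\varphi$ is at most
$$\delta|\mathcal C|+(2w+5)\delta rk\Delta=O(\delta|\mathcal C|).$$
For small $\delta$ this is less than $\alpha_0|\mathcal C|$, and $\varphi$ is satisfiable. Take $\alpha=\delta/4$. ∎

### B.2 Recognizing Lagrangians by sparsity

Define a symmetric matrix on $\mathbb R^V$ by
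$$B_{zz'}=\begin{cases}1/K,&\omega(z,z')=0,\\ -1/(K(q-1)),&\omega(z,z')\ne0.\end{cases}$$
It is the product of two commuting matrices. One is the orthogonal involution $K^{-1}\big((-1)^{\operatorname{Tr}\omega(z,z')}\big)$. The other is the projector that averages over multiplication by $\mathbb F_q^*$. Hence $B$ has eigenvalues in $\{0,\pm1\}$, and $P=(B+B^2)/2$ is the orthogonal projector onto its fixed space. Direct summation gives $B\phi_Y=\phi_Y$ for every Lagrangian $Y$.

The next lemma is a stable form of the equality case in the uncertainty principle of [23].

**Lemma 13.** *For every $\delta>0$ there is $\gamma>0$, independent of $q$ and $n$, with the following property. If $\|u\|=1$, $\|Bu-u\|\le\gamma$ and $\sigma_K(u)\le\gamma$, then $u$ is within $\delta$ of $\pm\phi_Y$ for some Lagrangian $Y$.*

*Proof.* Choose $S$ with $|S|=K$ and $\|u_{S^c}\|\le\gamma$. Let $B_S$ agree with $B$ on $S\times S$ and vanish elsewhere. Then $u^\top B_Su\ge1-3\gamma$. If $\omega$ is nonzero on a fraction $f$ of $S\times S$, then
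$$(1-3\gamma)^2\le\|B_S\|_F^2\le1-8f/9 ,$$
so $f\le7\gamma$. Put $\beta=\sqrt{7\gamma}$, and assume $\beta\le1/100$.

Let $b(z)$ be the fraction of $s\in S$ with $\omega(z,s)\ne0$. This function is subadditive and invariant under nonzero scalars. Moreover,
$$(B\mathbf 1_S)(z)\ge1-2b(z),\qquad \sum_z(B\mathbf 1_S)(z)^2\le K.\tag{3}$$
By Markov's inequality, $S'=\{z\in S:b(z)\le\beta\}$ has at least $(1-\beta)K$ elements. It contributes at least $(1-5\beta)K$ to the sum in (3).

Let $Y=\{z:b(z)\le2\beta\}$. If $z\in Y+Y$, then $b\le5\beta$ on $z+S'$, so this translate contributes more than $5\beta K$ to the sum. It must therefore meet $S'$, which gives $z\in S'+S'\subset Y$. Thus $Y$ is a subspace. By (3), $(1-\beta)K\le|Y|\le K/(1-4\beta)^2$, which forces $|Y|=K$.

If some $z\in Y$ were not $\omega$-orthogonal to $Y$, we would have $b(z)\ge3/4-\beta$. Hence $Y$ is a Lagrangian.

Finally, $B_S-\phi_Y\phi_Y^\top$ has at most $4\beta K^2$ nonzero entries, each of modulus at most $1/K$. Therefore $\langle u,\phi_Y\rangle^2\ge1-3\gamma-2\sqrt\beta$, which tends to $1$ as $\gamma\to0$. ∎

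**Lemma 14.** *For every test $a=(G,h)$ there is an explicit isometry $U_a:\mathbb R^V\to\mathbb R^L$, with $L=K^5$, such that for every Lagrangian $Y$ the nonzero entries of $U_a\phi_Y$ have equal modulus. Their number is at most $K^2$ if $Y$ passes $a$, and at least $q^2K^2$ otherwise.*

*Proof.* Apply the Walsh–Hadamard transform of the additive group $G$ on each coset of $G$. The subspace $Y$ meets $K/|Y\cap G|$ of these cosets, each in a translate of $Y\cap G$. Each contributes $|G|/|Y\cap G|$ nonzero entries, all of the same modulus.

Now repeat every coordinate $q^{2h}K/|G|$ times, renormalize, and pad with zeros to length $L$. The number of nonzero entries becomes $K^2q^{2h}/|Y\cap G|^2$. ∎

### B.3 Proof of Theorem 6

**Parameters.** Take $\alpha$ from Lemma 12, put $\delta=\sqrt\alpha/5$, and take the corresponding $\gamma$ from Lemma 13. Set
$$\tau=\min\{\gamma/18,\ \delta/6,\ \sqrt\rho/100\}.$$
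This number depends only on $\rho$. Fix a power of two $q\ge\max\{4,\,2/\sqrt\alpha,\,J/(1-\rho)\}$. All asymptotic notation below refers to $N\to\infty$ with $J$ and $\rho$ fixed. Put
$$T=|\mathcal T|,\qquad \lambda=K+T+1=(1+o(1))K,\qquad H=J-3,\qquad M=K^3 .$$

**The last three layers.** Let $z=(u,t,p)$, where $u\in\mathbb R^V$, $t=(t_a,t_a')_{a\in\mathcal T}$ and $p\in\mathbb R$. Define the isometries
$$W_1z=\Big(t,\ p,\ Pu,\ \underbrace{\tfrac{(I-P)u}{\sqrt{2K}},\dots,\tfrac{(I-P)u}{\sqrt{2K}}}_{2K\text{ copies}}\Big),$$
$$W_2z=\Big(p,\ \Big(\tfrac{t_a\mathbf 1_L}{\sqrt{2L}}+\tfrac{U_au}{\sqrt{2T}},\ \ \tfrac{t_a\mathbf 1_L}{\sqrt{2L}}-\tfrac{U_au}{\sqrt{2T}},\ \ \tfrac{t_a'\mathbf 1_{2L}}{\sqrt{2L}}\Big)_{a\in\mathcal T}\Big).$$
Apply Lemma 10 with $s_1=\lambda$ and $s_2=1+2LT+2TK^2$.

The formula enters only through the vector $t^\varphi$, defined by
$$(t_a,t_a')=\begin{cases}(0,M),&a\in\mathcal T_\varphi,\\ (M,0),&a\notin\mathcal T_\varphi.\end{cases}$$
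A large $t_a$ makes the entries containing $U_au$ dense, which switches that test off. The coordinates $t_a'$ keep the budget independent of $\varphi$.

**The first $H$ layers.** Put $\mu=\rho/(2\lambda)$, and define
$$Q=\big((1+\mu)I-2\mu K(1-1/q)B\big)^{1/2},\qquad \nu=\sqrt{\mu(1-2/q)}.$$
The smallest eigenvalue $\theta$ of $Q$ satisfies
$$\theta^2=1+\mu-2\mu K(1-1/q)=1-\rho+\rho/q+o(1),$$
and $Q\phi_Y=\theta\phi_Y$ for every Lagrangian $Y$. For large $N$ we have $\theta<1$ and $\theta^2\le(1-\rho)(1+1/J)$. Hence
$$\theta^H\le2(1-\rho)^{H/2},\qquad \rho/8\le\nu^2K\le1.\tag{4}$$
The matrix $Q^2+\nu^2\mathbf 1\mathbf 1^\top$ has unit diagonal. Its off-diagonal entries are $-\mu$ where $\omega=0$, and $+\mu$ elsewhere.

Starting from $p_H=M$, define for $j=H,\dots,1$
$$\zeta_j=\nu\sqrt K\,\theta^{H-j}/p_j,\qquad p_{j-1}=p_j\sqrt{1-\zeta_j^2}.$$
Then $p_j^2\ge M^2-J$. For large $N$, this gives $p_j\ge M/2$ and $\zeta_j\le\sqrt\mu$.

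Write a code in layer $j\le H$ as $(u,t,p,v)$, where $v$ collects all remaining coordinates. In layer $H$, these are the coordinates of the second and third summands in Lemma 10. Let $f$ be the unit vector with $2\lambda$ equal entries. Define
$$D_j(u,t,p,v)=\Big(Qu,\ \ t,\ \ \sqrt{1-\zeta_j^2}\,p,\ \ \big(v,\ (\nu\mathbf 1^\top u-\zeta_jp)f\big)\Big),\qquad \lambda_j=\lambda .$$
The columns of $D_j$ have unit length, and their inner products are $0$, $\pm\mu$ or $-\nu\zeta_j$. Hence
$$(2\lambda-1)\mu(D_j)\le\rho-\rho/(2\lambda).$$
No dictionary depends on $\varphi$. The observation is $y_\varphi=(0,t^\varphi,p_0,0)$.

**Completeness.** Suppose $Y$ passes every test in $\mathcal T_\varphi$. Take
$$x_j=(\theta^{H-j}\phi_Y,\ t^\varphi,\ p_j,\ 0)\qquad(1\le j\le H).$$
These codes are $\lambda$-sparse. By the choice of $\zeta_j$, the residual is $\theta^H$ in the first layer and zero in layers $2,\dots,H$. By Lemma 14, the vector $z=(\phi_Y,t^\varphi,M)$ meets both budgets $s_1,s_2$. Lemma 10 therefore extends these codes to a $\theta^H$-solution.

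**Soundness.** Suppose $\varphi$ is unsatisfiable and a $\tau$-solution exists. Write its first $H$ codes as $(\tilde u_j,\tilde t_j,\tilde p_j,\tilde v_j)$.

*Step 1: the component $u$ is not small.* Adding up the residuals componentwise gives
$$\|\tilde u_H\|\le J\theta^{-J}\tau,\qquad\|\tilde t_H-t^\varphi\|\le J\tau,\qquad|\tilde p_H-M|\le2J\tau .$$
The code in layer $H-1$ is $\lambda$-sparse, so it vanishes on at least half of the coordinates of the last block $f$. Hence
$$|\nu\mathbf 1^\top\tilde u_H-\zeta_H\tilde p_H|\le\sqrt2\,\tau .$$
The vector $\tilde u_H$ has at most $\lambda\le2K$ nonzero entries. For large $N$ we obtain
$$\nu\sqrt{2K}\,\|\tilde u_H\|\ge0.9\,\nu\sqrt K-\sqrt2\,\tau .$$
By (4) and the choice of $\tau$, this gives $\|\tilde u_H\|\ge0.6$. Lemma 10 now provides $z=(u,t,p)$ with
$$\tfrac12\le\|u\|=O(1),\qquad \|t-t^\varphi\|+|p-M|=O(1),\qquad\sigma_{s_i}(W_iz)\le3\tau .$$

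*Step 2: $u$ is close to a Lagrangian.* A best $s_1$-term approximation of $W_1z$ must retain $p$ and the $T$ large entries of $t$. Only $K$ entries of its budget remain. Thus $\sigma_K(Pu)\le3\tau$. At least $K$ of the $2K$ copies are discarded entirely, so $\|(I-P)u\|\le3\sqrt2\,\tau$.

It follows that $\|Bu-u\|$ and $\sigma_K(u)$ are both at most $9\tau\le\gamma\|u\|$. By Lemma 13, $u$ is within $\delta\|u\|$ of $u'=\pm\|u\|\phi_Y$ for some Lagrangian $Y$. For $z'=(u',t,p)$ we get
$$\sigma_{s_2}(W_2z')\le3\tau+\delta\|u\|\le2\delta\|u\|.\tag{5}$$

*Step 3: the failed tests exceed the budget.* The large entries of $t$ produce $2LT$ entries of $W_2z'$ of order $M/\sqrt L=\sqrt K$. By (5), a best approximation retains all of them. It therefore retains at most $1+2TK^2\le3TK^2$ other entries.

By Lemma 12, $Y$ fails at least $\alpha T$ tests $a\in\mathcal T_\varphi$. For each of them, the first two blocks of $W_2z'$ consist of pairs $(b+g_i,\ b-g_i)$, where $b=t_a/\sqrt{2L}$ and $g=U_au'/\sqrt{2T}$. Discarding a whole pair costs at least $2g_i^2$ in squared error. By Lemma 14,
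$$\sum_i2g_i^2=\frac{\|u\|^2}{T},\qquad 2g_i^2\le\frac{\|u\|^2}{Tq^2K^2}.$$
At most $3TK^2$ of these pairs contain a retained entry. Consequently
$$\sigma_{s_2}(W_2z')^2\ge(\alpha-3q^{-2})\|u\|^2\ge\tfrac\alpha4\|u\|^2 .$$
This contradicts (5), since $4\delta^2=4\alpha/25$.

**Conclusion.** After rounding, satisfiable formulas have $\varepsilon$-solutions for a rational $\varepsilon\in[2\theta^H,3\theta^H]$, and unsatisfiable formulas have no $\tau/2$-solutions. By (4),
$$\frac{\tau}{2\varepsilon}\ge\frac{\tau(1-\rho)^{3/2}}{12}\,\kappa_J ,$$
and the coefficient of $\kappa_J$ depends only on $\rho$. All dimensions are $K^{O(1)}=2^{\sqrt N\operatorname{polylog}N}$. Every entry can be computed to the required precision in time polynomial in $K$; for $Q$, this holds because it is a quadratic polynomial in $B$. The only random choice is the map $\iota$ of Lemma 12. ∎
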